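# POINTWISE CONSISTENCY OF SUPPORT VECTOR MACHINES WITH SOBOLEV KERNELS

Claude

*Autonomous unpublished manuscript*

Regularized empirical risk minimization with a fixed Matérn kernel and a convex, possibly nonsmooth, loss is considered. The risk minimizer is not assumed to be continuous or to belong to the reproducing kernel Hilbert space. The solutions are proved to converge with probability one at every Lebesgue point of the distribution where the feature density is positive and the conditional risk is coercive. The probability of a pointwise error is estimated exponentially, and an unimprovable condition on the regularization parameter is found. Convergence almost everywhere is also established for features concentrated on manifolds.

**Keywords:** classification, support vector machine (SVM), empirical risk minimization, conditional median, pointwise consistency, Matérn kernel, law of the iterated logarithm.

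## INTRODUCTION

Suppose that a classifier is retrained on a growing sample and is repeatedly asked about the same object \(x\). The paper studies whether its answer eventually stops changing and coincides with the Bayesian one. Convergence of the risk does not ensure this. The set of misclassified objects may become small and still move so that it covers almost every object infinitely often.

For local averaging methods, the answer has long been known. Devroye [2] proved that kernel and nearest neighbor estimates converge almost everywhere without smoothness assumptions. He also found that strong pointwise consistency of the \(k\)-nearest neighbor method, for regularly growing \(k\), is governed by the condition \(k/\ln\ln m\to\infty\), where \(m\) is the sample size [3]. These proofs use an explicit formula with nonnegative weights. The support vector machine (SVM) solves a global nonlinear optimization problem and has no such formula. Its general theory gives convergence of the risk [4] and convergence in integral norms [5].

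Norkin and Keyzer [1] raised the question of the asymptotic stability of the SVM classifier itself. For a bounded kernel, they give almost sure uniform convergence of the solutions if the regularization parameter satisfies \(\lambda\to0\) and \(m\lambda^4/\ln m\to\infty\), and if the risk attains its minimum in the Hilbert space of the kernel. For classification, they require the conditional median or mean to belong to this space. This cannot be verified from data and is restrictive. The median of a binary label jumps wherever the two Bayesian classes touch, whereas the usual kernel spaces consist of continuous functions.

The other pointwise and uniform results known to us also rest on global regularity. Smoothing splines have been analyzed through equivalent kernels for regular one-dimensional designs [6–8]. Uniform error estimates for the quadratic loss are obtained in [9, 10] under smoothness or source conditions. General convex losses are treated in [11] under a source condition and a model with independent additive errors. The exponential rates for the hinge loss in [12] concern separated classes.

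The present paper removes these assumptions for the Matérn kernel of any order \(s>d/2\) on \(\mathbb R^d\). For an arbitrary distribution, the SVM converges almost surely at every regular point (Definition 1) whenever
\[
\lambda\to0,\qquad m\lambda^{d/(2s)}/\ln\ln m\to\infty .
\]
For absolute and quadratic losses, almost all points are regular as soon as the features have a density. The parameter may depend on the data. The admissible range includes the customary choice \(\lambda\sim1/m\), and the limit \(\infty\) cannot be replaced by any constant.

We compare the solution with a local modification of itself, as is done for least squares estimates in [10, 13]. The comparison yields a Caccioppoli inequality [14] with a nonlocal tail term [15]. We iterate it from large scales down to a microscopic one, following the practice of homogenization theory [16]. A bound at one scale limits the entropy of the possible solutions at the next, which lets the iteration continue for a random sample. For manifolds we use a square function argument in the spirit of [17].

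Section 1 states the problem. Section 2 derives the local estimates, and Section 3 proves the main convergence theorems. Section 4 deals with singular feature distributions. Section 5 applies the results to binary classification and proves that the condition on \(\lambda\) is sharp.

## 1. REGULARIZED EMPIRICAL RISK AND REGULAR POINTS

Let \((y_i,x_i)\), \(i\ge1\), be independent observations with distribution \(P\) on \(Y\times\mathbb R^d\), where \(Y\subset\mathbb R\) is a Borel set. Denote by \(P_m\) the empirical distribution, and by \(Ph\) and \(P_mh\) the integrals of a function \(h\). Put \(R(f)=Ec(y,f(x))\). The SVM solution \(f_m^\lambda\) is the unique solution of the problem
\[
\frac1m\sum_{i=1}^m c(y_i,f(x_i))+\lambda\|f\|^2\to\min_{f\in H}.\tag{1}
\]
Let \([t]_T\) be the point of \([-T,T]\) nearest to \(t\).

**Assumption 1** (loss function). The function \(c(y,t)\) is measurable, nonnegative, and convex in \(t\). Moreover, \(\sup_yc(y,t)<\infty\) for each \(t\), and
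\[
\omega(T)=\sup_{y,t}\{c(y,[t]_T)-c(y,t)\}\to0\quad\text{as }T\to\infty .
\]

If \(Y\) is finite, every nonnegative convex loss satisfies this assumption. If \(Y\) is bounded, the absolute, quantile, Huber, and quadratic losses satisfy it. By convexity, \(c(y,\cdot)\) is bounded and Lipschitz on bounded intervals, uniformly in \(y\).

**Assumption 2** (kernel). \(H=H^s(\mathbb R^d)\) for a real \(s>d/2\), with the norm
\[
\|f\|^2=\|f\|_s^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi .
\]

This is the space of the Matérn kernel, and \(s=(d+1)/2\) gives the Laplace kernel. Other fixed bandwidths reduce to this one by rescaling. Throughout, \(\alpha=d/(2s)<1\), \(B(x,\rho)\) is a ball, and \(B_\rho=B(0,\rho)\).

The space \(H\) is continuously embedded in a space of bounded Hölder functions. The restrictions of the functions with \(\|f\|\le u\) to a fixed ball have a \(\delta\)-net in the uniform norm whose size \(N(\delta)\) satisfies [18, Sec. 3.3]
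\[
\ln N(\delta)\le C(u/\delta)^{d/s}.\tag{2}
\]
Comparison with \(f=0\) in (1) gives
\[
\|f_m^\lambda\|^2\le C_0/\lambda,\qquad C_0=\sup_yc(y,0).\tag{3}
\]

Let \(\mu\) be the distribution of \(x\), and let \(p\) be the density of its absolutely continuous part with respect to Lebesgue measure \(\mathcal L\). Introduce the conditional risk and its set of minimizers,
\[
r(x,t)=\int c(y,t)P(dy|x),\qquad M(x)=\operatorname{Argmin}_t r(x,t).
\]
For the absolute loss, \(M(x)\) is the set of conditional medians. For the quadratic loss, it consists of the conditional mean.

**Definition 1** (regular point). A point \(x\) is regular if \(p(x)>0\), the set \(M(x)\) is nonempty and bounded, and, as \(\rho\to0\),
\[
|\mu-p(x)\mathcal L|(B(x,\rho))=o(\rho^d),\qquad
\int_{B(x,\rho)}\sup_{|t|\le T}|r(z,t)-r(x,t)|\,\mu(dz)=o(\rho^d)\tag{4}
\]
for every \(T\). Here \(|\cdot|\), applied to a measure, denotes its variation.

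For every \(P\), relations (4) hold at \(\mathcal L\)-almost all points. To see this, apply the differentiation theorem [19, Ch. 2] to \(\mu\) and to \(r(\cdot,t)\mu\) for rational \(t\), and use the uniform local Lipschitz property of \(r(z,\cdot)\). Thus (4) places no restriction on the distribution.

## 2. LOCAL ESTIMATES FOR THE SOLUTIONS

Place the point under study at the origin. Fix \(T_0\ge1\), a number \(t^*\in[-T_0,T_0]\), and a continuous function \(\varphi:\mathbb R\to[0,1]\) equal to one for \(|t|\ge T_0\). Fix a smooth function \(0\le\chi\le1\) that equals one on \(B_1\) and is supported in \(B_2\).

For \(f\in H\) and \(0<\rho\le1\), write \(f_\rho(z)=f(\rho z)\) and \(w_\rho=f_\rho-t^*\). For \(f=f_m^\lambda\), define
\[
E(\rho)=\lambda\rho^{-2s}\|\chi w_\rho\|^2,\qquad
G(\rho)=\int\chi^2\varphi(f_\rho)\,dz,\qquad U(\rho)=E(\rho)+G(\rho),
\]
\[
D(\rho)=\frac1{m\rho^d}\sum_{i=1}^m\chi^2(x_i/\rho)\,[c(y_i,f(x_i))-c(y_i,t^*)].
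\]
Given \(\rho_0\le1\), put \(\rho_j=2^{-j}\rho_0\). The first lemma holds for every sample.

**LEMMA 1** (passage to the next scale). There exist \(\gamma\in(0,1]\) and \(C_1\ge1\), depending only on \(d,s,\chi,T_0\), with the following property. Let \(j\ge3\), \(\rho=\rho_j\), and \(U^*=\max_{i<j}U(\rho_i)\le\gamma\). If \(D(\rho)\ge G(\rho)-\varepsilon\) with \(\varepsilon>0\), then
\[
U(\rho)\le\tfrac12U^*+C_1\big(\varepsilon+\lambda\rho^{-2s}+\lambda\rho_0^{-2s}\|f\|^2\big).\tag{5}
\]

**Proof.** The constants implied by \(\lesssim\) depend only on \(d,s,\chi,T_0\). Let \(Q_\rho\) be the bilinear form with Fourier symbol \(q(\xi)=(\rho^2+|\xi|^2)^s\). A change of variables gives
\[
\langle f,g(\cdot/\rho)\rangle=\rho^{d-2s}Q_\rho(f_\rho,g).\tag{6}
\]

For \(0<\tau<1\), the function \(f-\tau\chi^2(\cdot/\rho)(f-t^*)\) belongs to \(H\). At each point it is a convex combination of \(f\) and \(t^*\). Its empirical risk is therefore at most that of \(f\) minus \(\tau\rho^dD(\rho)\). Using the optimality of \(f\) and letting \(\tau\to0\), we obtain
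\[
D(\rho)+2\lambda\rho^{-2s}Q_\rho(f_\rho,\chi^2w_\rho)\le0.\tag{7}
\]

Put \(\tilde\chi=\chi(\cdot/4)\) and \(v=\tilde\chi w_\rho\). Then \(\chi v=\chi w_\rho\) and
\[
f_\rho=v+t^*\tilde\chi+(1-\tilde\chi)f_\rho .
\]
We estimate the contributions of these three terms to (7).

Write \(\langle\xi\rangle=(1+|\xi|^2)^{1/2}\). Since \(s>1/2\) and \(|\nabla q(\xi)|\le2s\langle\xi\rangle^{2s-1}\),
\[
|q(\xi)-q(\eta)|\lesssim\langle\xi-\eta\rangle^{s+1/2}\langle\xi\rangle^{s-1/2}\langle\eta\rangle^{s-1/2}.
\]
Up to a constant factor, the difference \(Q_\rho(v,\chi^2v)-Q_\rho(\chi v,\chi v)\) equals
\[
\iint(q(\eta)-q(\xi))\,\hat\chi(\xi-\eta)\,\hat v(\eta)\,\overline{\widehat{\chi v}(\xi)}\,d\eta\,d\xi .
\]
By Young's inequality its modulus is \(\lesssim\|v\|_{s-1/2}^2\). In addition,
\[
Q_\rho(\chi v,\chi v)\ge2^{-s}\|\chi v\|^2-\|v\|_0^2 .
\]

For the second term, the smoothness of \(\tilde\chi\) gives \(|Q_\rho(t^*\tilde\chi,\chi^2v)|\lesssim\|v\|_0\).

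Away from the origin, the convolution kernel of \((1-\Delta)^s\) is bounded by \(C|z|^{-d-2s}\) [20, Ch. VI, Sec. 4]. By scaling, the kernel of \((\rho^2-\Delta)^s\) has the same bound. The third term vanishes on \(B_4\), so
\[
|Q_\rho((1-\tilde\chi)f_\rho,\chi^2v)|\lesssim\|v\|_0J,\qquad
J=\int\frac{|f_\rho(z)|\,dz}{(1+|z|)^{d+2s}} .
\]
Together with (7) and the hypothesis on \(D(\rho)\), these estimates yield
\[
U(\rho)\lesssim\varepsilon+\lambda\rho^{-2s}\big(\|v\|_{s-1/2}^2+1+J^2\big).\tag{8}
\]

The set \(\{z\in B_8:|f_\rho(z)|>T_0\}\) has measure at most \(8^dG(8\rho)\le8^dU^*\). Since \(\|v\|_\infty\lesssim\|v\|\), we have \(\|v\|_0^2\lesssim1+U^*\|v\|^2\). Also, \(v=(\chi w_{4\rho})(\cdot/4)\), so that \(\lambda\rho^{-2s}\|v\|^2\lesssim U^*\). The interpolation inequality \(\|v\|_{s-1/2}^2\le\theta\|v\|^2+C_\theta\|v\|_0^2\) now gives, for any \(\theta>0\),
\[
\lambda\rho^{-2s}\|v\|_{s-1/2}^2\lesssim(\theta+C_\theta U^*)U^*+C_\theta\lambda\rho^{-2s}.\tag{9}
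\]

Splitting \(J\) over dyadic shells, we get
\[
J\lesssim\sum_{i\ge1}2^{-2si}\int_{B_1}|f_{2^i\rho}|\,dz .
\]
For \(i>j\), the integral is \(\lesssim\|f\|\). For \(i\le j\), it is
\[
\lesssim1+G(2^i\rho)\|\chi w_{2^i\rho}\|\le1+(U^*)^{3/2}\lambda^{-1/2}(2^i\rho)^s .
\]
Consequently,
\[
J\lesssim1+(U^*)^{3/2}\lambda^{-1/2}\rho^s+(\rho/\rho_0)^{2s}\|f\|.\tag{10}
\]

Substitute (9) and (10) into (8). The coefficient of \(U^*\) is at most \(C(\theta+C_\theta\gamma+\gamma^2)\). Choosing first \(\theta\) and then \(\gamma\) small gives (5). ∎

**LEMMA 2** (deviations on a small set). Let all functions of a class \(\mathcal F\) satisfy \(|h|\le L\mathbf 1_Z\), where \(P(Z)\le Ku\). Let \(N(\delta)\) be the size of a uniform \(\delta\)-net contained in \(\mathcal F\). For each \(\varepsilon>0\) there are \(\delta,b>0\), depending only on \(\varepsilon,K,L\), such that
\[
\Pr\{Ph-P_mh>\varepsilon u\ \text{for some }h\in\mathcal F,\ n\le m\le2n\}\le(N(\delta)+1)e^{-bnu}.
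\]

**Proof.** Apply the maximal form of Bernstein's inequality to \(\mathbf 1_Z\) and to each element \(h'\) of the net. Their variances are at most \(Ku\) and \(L^2Ku\), respectively. Outside an event of the stated probability, \(P_m(Z)\le(K+1)u\) and \(Ph'-P_mh'\le\varepsilon u/2\) for all \(h'\) and all \(n\le m\le2n\). If \(|h-h'|\le\delta\mathbf 1_Z\), then \(Ph-P_mh\le\varepsilon u/2+\delta(2K+1)u\). Take \(\delta=\varepsilon/(4K+2)\). ∎

For \(T\ge T_0\), put
\[
h_{f,\rho}(y,z)=\chi^2(z/\rho)\,[c(y,[f(z)]_T)-c(y,t^*)-\omega(T)].
\]
By the definition of \(\omega\), we have \(\rho^dD(\rho)\ge P_mh_{f,\rho}\).

**LEMMA 3** (estimate at all scales). Let \(0<\varepsilon\le\gamma/(6C_1)\). Suppose that, for all \(f\in H\) and \(\rho\le\rho_0\),
\[
\mu(B_{2\rho})\le K\rho^d,\qquad
Ph_{f,\rho}\ge\rho^d\Big(\int\chi^2\varphi(f_\rho)\,dz-\frac\varepsilon2\Big).\tag{11}
\]
Then there exist \(b,C>0\) and \(\lambda_0\in(0,1]\) such that the following holds whenever \(\lambda_*\le\lambda_0\), \(n\lambda_*^\alpha\ge C\), and \(\rho_*\ge\lambda_*^{1/(2s)}\). Outside an event of probability at most
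\[
Ce^{-bn\rho_*^d}+Ce^{-n/C},
\]
all solutions \(f_m^\lambda\) with \(n\le m\le2n\) and \(\lambda_*\le\lambda\le\lambda_0\) satisfy
\[
U(\rho_j)\le6C_1\varepsilon\quad\text{whenever }\rho_j\ge\rho_*\text{ and }\lambda\rho_j^{-2s}\le\varepsilon.\tag{12}
\]
The constant \(b\) depends only on \(\varepsilon,K,T\), and the loss.

**Proof.** We begin with the three largest scales. Let \(R^*\) be the infimum of \(R\) over bounded measurable functions, and let \(\beta>0\). A bounded measurable function is a limit in \(L_1(\mu)\) of uniformly bounded smooth functions with compact support. Hence there is \(g\in H\) with \(R(g)\le R^*+\beta\). Choose:

- \(T'\ge T\) with \(\omega(T')\le\beta\);
- a ball \(B\) with \(\mu(\mathbb R^d\setminus B)\sup_{y,|t|\le T'}c(y,t)\le\beta\);
- \(\lambda_0\le\beta\) with \(\lambda_0\|g\|^2\le\beta\).

Apply Lemma 2, with \(u=K=1\) and accuracy \(\beta\), to the function \(-c(y,g(z))\) and the functions \(\mathbf 1_B(z)c(y,[f(z)]_{T'})\) with \(\|f\|^2\le C_0/\lambda_*\). By (2), the logarithm of the size of the net is \(O(\lambda_*^{-\alpha})\). If \(n\lambda_*^\alpha\) is large, the exceptional probability is thus at most \(Ce^{-n/C}\). Outside this event, (3) and the optimality of \(f=f_m^\lambda\) give
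\[
R([f]_{T'})+\lambda\|f\|^2\le P_mc(y,f)+\lambda\|f\|^2+3\beta
\le P_mc(y,g)+4\beta\le R^*+6\beta .
\]
In particular, \(\lambda\|f\|^2\le6\beta\).

The bounded function \((1-\chi^2(\cdot/\rho))[f]_{T'}+\chi^2(\cdot/\rho)t^*\) has risk at least \(R^*\). By convexity and the definition of \(\omega(T)\), its risk is at most \(R([f]_{T'})-Ph_{f,\rho}\). Therefore \(Ph_{f,\rho}\le6\beta\). For \(i=0,1,2\), we conclude from (11) that
\[
G(\rho_i)\le\varepsilon/2+6\beta\rho_i^{-d},\qquad E(\rho_i)\le C(\rho_0)\lambda(1+\|f\|^2).
\]
Fix \(\beta\) so small that \(U(\rho_i)\le2\varepsilon\) for these \(i\) and \(\lambda\rho_0^{-2s}\|f\|^2\le\varepsilon\).

Now let \(j\ge3\) and \(\rho=\rho_j\ge\rho_*\). Consider the nonrandom class
\[
\mathcal F_j=\{h_{f,\rho}:\ f\in H,\ \|\chi w_{2\rho}\|\le(2\rho)^s\lambda_*^{-1/2}\}.
\]
On \(B_{2\rho}\) we have \(f(z)=t^*+(\chi w_{2\rho})(z/(2\rho))\). Hence (2) gives \(\ln N(\delta)\le C_\delta\rho^d\lambda_*^{-\alpha}\) for this class. Apply Lemma 2 with \(u=\rho^d\) and accuracy \(\varepsilon/2\). For large \(n\lambda_*^\alpha\), the entropy is at most half of the exponent. Summing over \(j\), we find that, outside an event of probability at most \(Ce^{-bn\rho_*^d}\),
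\[
P_mh\ge Ph-\varepsilon\rho_j^d/2\tag{13}
\]
for all these \(j\), all \(h\in\mathcal F_j\), and all \(n\le m\le2n\).

We prove (12) by induction on \(j\). If it holds at the preceding scales, then \(E(2\rho_j)\le\gamma\le1\), so \(h_{f,\rho_j}\in\mathcal F_j\). Inequalities (11) and (13) give \(D(\rho_j)\ge G(\rho_j)-\varepsilon\). By Lemma 1, \(U(\rho_j)\le3C_1\varepsilon+3C_1\varepsilon\). ∎

## 3. SVM CONVERGENCE AT REGULAR POINTS

**THEOREM 1** (probability of a pointwise error). Let Assumptions 1 and 2 hold, let \(P\) be arbitrary, and let \(x\) be a regular point. For every \(\delta>0\), there exist \(b,C,\lambda_0>0\) such that, for all \(n\) and all \(0<\lambda_*\le\lambda_0\),
\[
\Pr\Big\{\max_{n\le m\le2n}\ \sup_{\lambda_*\le\lambda\le\lambda_0}
\operatorname{dist}(f_m^\lambda(x),M(x))>\delta\Big\}\le C\exp(-bn\lambda_*^\alpha).\tag{14}
\]

**Proof.** By translation invariance, take \(x=0\). Choose \(t^*\in M(0)\) and put
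\[
\varphi(t)=\min\{1,\ p(0)(r(0,t)-r(0,t^*))\}.
\]
A convex function on the line with a nonempty bounded set of minimizers tends to infinity at both ends. Therefore \(\varphi=1\) outside some interval \((-T_0,T_0)\). The function \(\varphi\) is Lipschitz, and \(\varphi\ge\varphi_\delta>0\) outside the \(\delta\)-neighborhood of \(M(0)\).

Let \(\varepsilon\le\gamma/(6C_1)\), put \(K=2p(0)\mathcal L(B_2)\), and choose \(T\ge T_0\) with \(K\omega(T)\le\varepsilon/4\). By (4), uniformly in \(f\),
\[
\rho^{-d}Ph_{f,\rho}\ge p(0)\int\chi^2\,[r(0,[f_\rho]_T)-r(0,t^*)]\,dz-\varepsilon/4-o(1).
\]
Since \(\varphi([t]_T)=\varphi(t)\), conditions (11) hold for a sufficiently small \(\rho_0\).

Apply Lemma 3 with \(\rho_*=\lambda_*^{1/(2s)}\), decreasing \(\lambda_0\) so that \(\lambda_0\le\varepsilon\rho_0^{2s}\). We may assume that \(n\lambda_*^\alpha\) is large, because otherwise (14) follows by increasing \(C\). The exceptional probability then has the form given in (14).

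Outside the exceptional event, fix \(m\) and \(\lambda\). Let \(\rho\) be the smallest \(\rho_j\) with \(\lambda\rho_j^{-2s}\le\varepsilon\). Then \(\rho\ge\rho_*\) and \(\lambda\rho^{-2s}>4^{-s}\varepsilon\). From (12),
\[
\|\chi w_\rho\|^2\le6C_14^s,\qquad\int_{B_1}\varphi(f_\rho)\,dz\le6C_1\varepsilon .
\]
By the first inequality, the nonnegative function \(\varphi(f_\rho)\) has a Hölder constant on \(B_1\) that does not depend on \(\varepsilon\). If \(\varepsilon\) was chosen small enough, the second inequality forces \(\varphi(f(0))<\varphi_\delta\). This proves (14). ∎

**THEOREM 2** (pointwise and uniform consistency). Let Assumptions 1 and 2 hold. Let \(\lambda(m)>0\) be measurable functions of the sample with \(\lambda(m)\to0\) almost surely, and write \(f_m=f_m^{\lambda(m)}\).

(a) If \(m\lambda(m)^\alpha\to\infty\) in probability, then \(\operatorname{dist}(f_m(x),M(x))\to0\) in probability at every regular point.

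(b) If \(m\lambda(m)^\alpha/\ln\ln m\to\infty\) almost surely, then this convergence holds almost surely at every regular point. In particular, suppose that \(\mu\) has a density and that \(M(x)\) is nonempty and bounded \(\mu\)-almost everywhere. Then, with probability one, the convergence holds at \(\mu\)-almost all \(x\).

(c) Let \(Z\) be compact. Suppose that, in a neighborhood of \(Z\), the measure \(\mu\) has a positive continuous density and each \(r(\cdot,t)\) is continuous. Let \(M(x)=\{f^*(x)\}\) on \(Z\). If \(m\lambda(m)^\alpha/\ln m\to\infty\) almost surely, then \(\sup_Z|f_m-f^*|\to0\) almost surely.

**Proof.** For (a), use (14) with \(n=m\) and \(n\lambda_*^\alpha=A\). The upper limit of the error probability is at most \(Ce^{-bA}\), and \(A\) is arbitrary.

For (b), take \(n=2^i\) and \(n\lambda_*^\alpha=(2/b)\ln\ln n\). The bounds (14) are summable in \(i\). Almost surely, \(\lambda(m)\in[\lambda_*,\lambda_0]\) for all \(n\le m\le2n\) once \(i\) is large. The Borel–Cantelli lemma gives the first assertion, and Fubini's theorem gives the second.

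In (c), the function \(r\) is jointly continuous, and hence \(f^*\) is continuous on \(Z\). By compactness, the quantities \(T_0,\varphi_\delta,K,T,\rho_0\) and the Lipschitz constant of \(\varphi\) can be chosen independently of \(x\in Z\). So can the constants in (14). Take \(n=2^i\) and \(n\lambda_*^\alpha=A\ln n\) with \(A\ge1\). By (3), the Hölder constants of the solutions are bounded by a fixed power of \(n\). It therefore suffices to control the error on a subset of \(Z\) with at most \(n^{C'}\) points, where \(C'\) does not depend on \(A\). For \(bA>C'\), the union bounds are summable. ∎

## 4. FEATURES CONCENTRATED ON MANIFOLDS

Some features may be discrete, or the features may be related by smooth equations. Then \(\mu\) has no density, and the data do not control the solution in the normal directions. We use a different argument, which needs stronger regularization but allows any equivalent norm.

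For an embedded \(C^\infty\) submanifold \(S\subset\mathbb R^d\) of dimension \(0\le l\le d\), denote by \(\mu_S\) the part of \(\mu\) that is absolutely continuous with respect to the surface measure of \(S\).

**THEOREM 3** (convergence on manifolds). Let \(H\) be \(H^s(\mathbb R^d)\), \(s>d/2\), with any equivalent Hilbert norm. Let the loss satisfy Assumption 1 and be Lipschitz in \(t\), uniformly in \(y\). Let nonrandom parameters satisfy \(\lambda(m)\to0\) and \(m\lambda(m)^2/\ln m\to\infty\). Then, for every \(P\) and \(S\), with probability one,
\[
\operatorname{dist}(f_m^{\lambda(m)}(x),M(x))\to0
\]
at \(\mu_S\)-almost all \(x\) for which \(M(x)\) is nonempty and bounded. Hence the same is true \(\mu\)-almost everywhere if \(\mu\) is a countable mixture of distributions with densities on submanifolds of arbitrary dimensions.

**Proof.** Let \(u_\lambda\) minimize \(R(f)+\lambda\|f\|^2\), let \(V(\lambda)\) be the minimum, and let \(k\) be the kernel of \(H\). By the general representer and stability theorems [4, Secs. 5.2, 5.3], there is a measurable subgradient \(g_\lambda(y,x)\in\partial c(y,u_\lambda(x))\) such that
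\[
2\lambda u_\lambda=-P\,g_\lambda k(\cdot,x),\qquad
\|f_m^\lambda-u_\lambda\|\le\lambda^{-1}\|(P_m-P)\,g_\lambda k(\cdot,x)\|.\tag{15}
\]
The subgradients are uniformly bounded. By Hoeffding's inequality in Hilbert space [4, Sec. 6.2], the last expression exceeds a fixed positive number with probability at most \(Ce^{-bm\lambda^2}\). Thus \(f_m^{\lambda(m)}-u_{\lambda(m)}\to0\) uniformly, almost surely. It remains to study \(u_\lambda\) as \(\lambda\to0\).

If \(x\) is an atom, then
\[
\mu\{x\}\big(r(x,u_\lambda(x))-\min_tr(x,t)\big)\le V(\lambda)-R^*\to0 .
\]
This settles the case \(l=0\). Let \(l\ge1\).

The function \(V\) is concave, and \(V'(\lambda)=\|u_\lambda\|^2\) almost everywhere. Monotonicity of subgradients and (15) imply \(\lambda\|u_\lambda-u_{\lambda'}\|\le|\lambda-\lambda'|\,\|u_{\lambda'}\|\). So \(u_\lambda\) is locally Lipschitz in \(\lambda\), and its derivative \(\dot u_\lambda\) satisfies
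\[
\int_0^1\big(\|u_\lambda\|^2+\|\lambda\dot u_\lambda\|^2\big)\,d\lambda\le2V(1)<\infty.\tag{16}
\]

Smooth cutoffs and local diffeomorphisms act boundedly on \(H^s\). We may therefore work on a compact part of a chart in which \(S=\mathbb R^l\times\{0\}\). Write \(z'\) for the first \(l\) coordinates of \(z\). Restriction to \(S\) maps \(H^s\) boundedly into \(H^\sigma(\mathbb R^l)\), where \(\sigma=s-(d-l)/2>l/2\) [21, Sec. 2.7].

Put \(\rho=2^{-j}\), \(\lambda_j=\rho^{2\sigma}\), and \(\zeta_\beta(z)=\chi(z)(z')^\beta\) for multi-indices \(|\beta|\le\sigma\). For \(x\in S\) and large \(j\), define the seminorm
\[
N_{x,j}(v)=\inf_{\deg q\le\sigma}\ \sup_{S\cap B(x,2\rho)}|v-q|
+\lambda_j\rho^{-l}\sum_{|\beta|\le\sigma}\big|\langle v,\zeta_\beta((\cdot-x)/\rho)\rangle\big|,
\]
where \(q\) ranges over polynomials on \(\mathbb R^l\). We claim that
\[
\int N_{x,j}(v)^2dx\le C\lambda_j\|v\|^2.\tag{17}
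\]

By polynomial approximation in Sobolev spaces [22] and the embedding theorem, the square of the first term is at most \(C\rho^{2\sigma-l}\) times the squared \(H^\sigma\) seminorm of \(v\) on \(S\cap B(x,2\rho)\). Integration in \(x\) gives \(C\rho^{2\sigma}\|v\|^2\).

For the second term, let \(x_i\) run through a shifted lattice of step \(\rho\) in \(S\). Bounded overlap of the supports and scaling give
\[
\Big\|\sum_ia_i\zeta_\beta((\cdot-x_i)/\rho)\Big\|^2\le C\rho^{d-2s}\sum_ia_i^2 .
\]
By duality and averaging over the shifts,
\[
\int\langle v,\zeta_\beta((\cdot-x)/\rho)\rangle^2dx\le C\rho^{l+d-2s}\|v\|^2=C\rho^{2l}\lambda_j^{-1}\|v\|^2 .
\]
This proves (17).

On \(I_j=[\lambda_{j+1},\lambda_j]\), every continuous seminorm \(N\) satisfies
\[
\sup_{I_j}N(u_\lambda)^2\le C\lambda_j^{-1}\int_{I_j}\big(N(u_\lambda)^2+N(\lambda\dot u_\lambda)^2\big)\,d\lambda .
\]
By (16) and (17), the sum \(\sum_j\sup_{I_j}N_{x,j}(u_\lambda)^2\) is integrable in \(x\). Hence, for almost every \(x\in S\),
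\[
\sup_{\lambda\in I_j}N_{x,j}(u_\lambda)\to0.\tag{18}
\]

Fix such an \(x\), with \(M(x)\) nonempty and bounded. By differentiation with respect to the surface measure [19, Ch. 2], we may assume that (4) holds with \(d\) replaced by \(l\), with Lebesgue measure on \(S\), and with a positive density at \(x\). In particular, \(\mu(B(x,2\rho)\setminus S)=o(\rho^l)\). Choose \(t^*\in M(x)\) and \(W>\operatorname{diam}M(x)\).

For \(\lambda\in I_j\), relation (18) provides a polynomial \(q_\lambda\) such that
\[
u_\lambda(x+\rho z)-t^*=q_\lambda(z')+o(1)
\]
uniformly on \(S\cap B_2\). Put
\[
\kappa_\lambda=\max\{1,\ W^{-1}\sup_{|z'|\le1}|q_\lambda(z')|\},\qquad\bar q_\lambda=q_\lambda/\kappa_\lambda .
\]
The polynomials \(\bar q_\lambda\) have bounded coefficients. Test the first equation in (15) with \(\zeta((\cdot-x)/\rho)\), where \(\zeta(z)=\chi(z)\bar q_\lambda(z')\). By (18),
\[
\rho^{-l}\int g_\lambda(y,z)\,\zeta((z-x)/\rho)\,dP\to0 .
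\]
The points outside \(S\) contribute \(o(1)\). On \(S\), convexity and \(\kappa_\lambda\ge1\) give
\[
g_\lambda\cdot(u_\lambda-t^*)/\kappa_\lambda\ge c\big(y,t^*+(u_\lambda-t^*)/\kappa_\lambda\big)-c(y,t^*).
\]
Using the Lipschitz property and (4), we arrive at
\[
\limsup_{\lambda\to0}\int_S\chi\,[r(x,t^*+\bar q_\lambda)-r(x,t^*)]\,dz'\le0 .
\]
The integrand is nonnegative. Thus every limit point \(\bar q\) of \(\bar q_\lambda\) satisfies \(t^*+\bar q(z')\in M(x)\) for \(|z'|\le1\). In particular, \(\sup_{|z'|\le1}|\bar q|<W\), which implies \(\kappa_\lambda=1\) for all small \(\lambda\). Taking \(z'=0\) completes the proof. ∎

## 5. STABILITY OF SVM DECISIONS IN BINARY CLASSIFICATION

Let \(Y=\{0,1\}\) and \(p_1(x)=P\{y=1|x\}\). Assume that both functions \(c(y,\cdot)\) are differentiable at some threshold \(t_0\), with
\[
c'(0,t_0)=-c'(1,t_0)=a>0.\tag{19}
\]
The classifier assigns label 1 if \(f_m(x)>t_0\) and label 0 otherwise. Condition (19) holds with \(t_0=1/2\) for the absolute and quadratic losses. It holds with \(t_0=0\) for the hinge, logistic, and exponential losses of the margin \((2y-1)t\).

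**THEOREM 4** (stabilization of labels). Let (19) and the hypotheses of Theorem 2(b) on the loss, the kernel, and \(\lambda(m)\) hold. Let the features have an arbitrary density. Then, with probability one, for \(\mu\)-almost every \(x\) with \(p_1(x)\notin\{0,1/2,1\}\), the SVM assigns the Bayesian label to \(x\) for all sufficiently large \(m\). For the absolute and quadratic losses, only the value \(1/2\) has to be excluded.

**Proof.** By (19) and nonnegativity of the loss, \(r(x,\cdot)\) is coercive if \(0<p_1(x)<1\). For the absolute and quadratic losses, it is always coercive. Its derivative at \(t_0\) is \(a(1-2p_1(x))\). If \(p_1(x)\ne1/2\), the compact set \(M(x)\) therefore lies strictly on the Bayesian side of \(t_0\). Apply Theorem 2(b). ∎

At the boundary of the admissible range of \(\lambda\), stabilization fails almost everywhere, even when the density and the conditional probability are constant.

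**THEOREM 5** (sharpness of the regularization condition). Let Assumptions 1 and 2 and condition (19) hold. For any \(A>0\), define \(\lambda(m)\) by
\[
m\lambda(m)^\alpha=A\ln\ln m,\qquad m\ge3 .
\]
There exists \(\kappa\in(0,1/2)\) with the following property. If \(\mu\) is uniform on \([0,1]^d\) and \(p_1\equiv1/2+\kappa\), then, with probability one, almost every point of the cube receives label 0 infinitely often.

**Proof.** Fix an interior point of the cube and move it to the origin. The choice of \(\kappa\) below does not depend on this point. Put
\[
\bar r(t)=\tfrac12(c(0,t)+c(1,t)),\qquad t^*=t_0,\qquad\varphi(t)=\min\{1,\bar r(t)-\bar r(t_0)\}.
\]
By (19), \(\bar r\) is coercive and has a minimum at \(t_0\). Choose \(T_0\) accordingly. Put \(\varepsilon=\gamma/(6C_1)\) and \(K=\mathcal L(B_2)\), and take \(T\ge T_0\) with \(K\omega(T)\le\varepsilon/4\).

On \([-T,T]\), the conditional risk differs from \(\bar r\) by \(O(\kappa)\). Hence (11) holds for all small \(\kappa\), provided that \(B_{2\rho_0}\) lies in the cube. The constant \(b\) of Lemma 3 depends neither on \(\kappa\) nor on the point.

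Let \(\tau=\theta\kappa^2\le\varepsilon\), where \(\theta>0\) will be fixed independently of \(\kappa\). For large \(m\), let \(\rho=\rho(m)\) be the smallest \(\rho_j\) with \(\lambda(m)\rho_j^{-2s}\le\tau\). Then
\[
\tau^{-\alpha}A\ln\ln m\le m\rho^d\le2^d\tau^{-\alpha}A\ln\ln m.\tag{20}
\]
We consider only the sample sizes \(m=m_\nu=\nu^\nu\).

Apply Lemma 3 with \(n=m\), \(\lambda_*=\lambda(m)\), and \(\rho_*=\rho\). For small \(\kappa\), the exceptional probabilities are \(O((\ln m_\nu)^{-2})\), and so they are summable. Thus, almost surely, (12) holds for all large \(\nu\).

The kernel bound used in Lemma 1 gives \(|(\rho^2-\Delta)^s\chi^2(z)|\le C(1+|z|)^{-d-2s}\). From (3), (6), and (10), for large \(\nu\),
\[
2\lambda|\langle f_m,\chi^2(\cdot/\rho)\rangle|\le C\lambda\rho^{d-2s}J
\le C\rho^d\big(\tau+\sqrt\tau+\rho_0^{-2s}\sqrt\lambda\big)\le C_2\sqrt\tau\,\rho^d.\tag{21}
\]
Here \(C_2\) does not depend on \(\theta\), \(\kappa\), or the point. Fix \(\theta\) so that \(C_2\sqrt\theta<a\).

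By (19) and convexity, there is \(\delta>0\) such that the left derivatives satisfy
\[
c'_-(y,t)\ge a(1-2y-\kappa)\quad\text{for }t\ge t_0-\delta .
\]
Suppose that \(f_m\ge t_0-\delta\) on \(B_{2\rho}\). The derivative of the objective (1) at \(f_m\) in the direction \(-\chi^2(\cdot/\rho)\) is nonnegative. With (21), this gives
\[
\sum_{i=1}^m\xi_i<\kappa m\rho^d,\qquad\xi_i=\chi^2(x_i/\rho)(1-2y_i-\kappa).\tag{22}
\]
We show that (22) fails infinitely often.

We use Kolmogorov's lower exponential inequality [23, Theorem 5.2.2]. Consider a sum of independent centered variables, each bounded by \(L\), with total variance \(\Sigma^2\). The sum exceeds \(u\) with probability at least \(e^{-u^2/\Sigma^2}\), provided that \(u/\Sigma\) is sufficiently large and \(uL/\Sigma^2\) is sufficiently small.

In our case, \(|\xi_i|\le2\), \(E\xi_i=-3\kappa\rho^d\int\chi^2\), and the variance of \(\xi_i\) lies between two constant multiples of \(\rho^d\). Apply the inequality to the indices \(m_{\nu-1}<i\le m_\nu\), with \(u\) of order \(\kappa m\rho^d\). Then \(u/\Sigma\to\infty\) and \(uL/\Sigma^2=O(\kappa)\). For small \(\kappa\) and large \(\nu\), we obtain
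\[
\Pr\Big\{\sum_{m_{\nu-1}<i\le m_\nu}\xi_i\ge\kappa m\rho^d+2\Big\}
\ge e^{-C_3\kappa^2m\rho^d}\ge(\ln m_\nu)^{-C_4A\kappa^{2-2\alpha}},
\]
where the last step uses (20). Since \(\alpha<1\), we can take \(\kappa\) so small that \(C_4A\kappa^{2-2\alpha}\le1/2\). These events are independent, and their probabilities are at least \((\nu\ln\nu)^{-1/2}\). Almost surely, infinitely many of them occur.

The expected number of points among \(x_1,\dots,x_{m_{\nu-1}}\) that lie in \(B_{2\rho}\) is \(O(\nu^{-1}\ln\nu)\). The probability of two or more such points is therefore summable in \(\nu\). So the earlier observations eventually contribute at least \(-2\) to the sum in (22). Hence (22) fails infinitely often.

For each sufficiently large \(\nu\) of this kind, \(f_m<t_0-\delta\) somewhere in \(B_{2\rho}\). By (12), \(\|\chi w_{4\rho}\|^2\le C/\tau\), so the functions \(f_m(\rho\,\cdot)\) are equicontinuous on \(B_4\). It follows that \(f_m<t_0\) on a ball of radius \(\theta'\rho\) inside \(B_{3\rho}\), where \(\theta'>0\) does not depend on \(\nu\).

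Thus, almost surely, the chosen point is not a density point of any of the sets
\[
Z_n=\{z\in[0,1]^d:\ f_m(z)>t_0\text{ for all }m\ge n\}.
\]
By Fubini's theorem, with probability one this is true for almost all points of the cube. The Lebesgue density theorem then gives \(\mathcal L(Z_n)=0\) for every \(n\). ∎

## CONCLUSIONS

For Matérn kernels, asymptotic stability of the SVM does not require the conditional median or mean to belong to the kernel space. If the features have a density, then, with the absolute or quadratic loss, almost every object with a unique Bayesian label receives that label from some sample size on. Convergence at a point depends only on the behavior of the distribution near that point.

The quantity \(m\lambda^{d/(2s)}\) plays the role of the number of neighbors in the nearest neighbor method. It gives the exponent in (14). Its growth faster than \(\ln\ln m\) suffices for strong pointwise consistency, and no constant multiple of \(\ln\ln m\) suffices. Estimate (14) is uniform in \(\lambda\), so it covers cross-validation and any other selection rule confined to the admissible range. Its constants depend on the distribution and on the point.

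Two cases remain open. Theorem 3 covers mixed discrete and continuous features and mixtures of manifolds, but not arbitrary singular distributions. The results also say nothing about points where \(M(x)\) is empty or unbounded. For the hinge and logistic losses, these are the points with \(p_1(x)\in\{0,1\}\).
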